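\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathcal{C}}

\title{A short proof of the variance bounds for measures\\ without exponential tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Feng's heavy-tailed version of Cheeger's inequality.
If a probability measure $\nu$ on $\R^n$ has a finite $\alpha$-Cheeger constant
$\I(\nu,\alpha)$ with $\frac23<\alpha<1$, then every $1$-Lipschitz $f$ with median $m$ satisfies
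\begin{align*}
 \E_\nu[|f-m|^2]\le \frac{\alpha}{3\alpha-2}\,\bigl(2\I(\nu,\alpha)\bigr)^{\frac2\alpha}\,
 \E_\nu[|\nabla f|^2]^{\frac{3\alpha-2}{\alpha}}.
\end{align*}
The proof is the classical argument for Cheeger's inequality with one change: each point is
weighted by a power of its rank under $f$. It gives the optimal exponent for every moment of order
$1\le\beta<\frac{\alpha}{1-\alpha}$.

We also give a direct proof of the application to Pareto variables. If $X_1,\dots,X_n$ are
independent with density $(\lambda-1)x^{-\lambda}$ on $[1,\infty)$, where $\lambda>3$, and $f$ is
$1$-Lipschitz for the Euclidean distance, then
\begin{align*}
 \Var(f(X_1,\dots,X_n))\le\frac{4\,n^{\frac2{\lambda-1}}}{(\lambda-1)(\lambda-3)}
 \le 4\Var(\max\{X_1,\dots,X_n\}).
\end{align*}
\end{abstract}

\section{Introduction}

Cheeger's inequality turns a linear isoperimetric inequality into a Poincar\'e inequality, and hence
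into a variance bound for Lipschitz functions that survives taking products. A measure with
polynomial tails satisfies neither inequality. The usual substitutes are weak Poincar\'e inequalities
\citep{RW,BCR,Bobkov,BZ} and weighted ones \citep{BL,CGGR}.

\citet{Feng} found another substitute. For $1$-Lipschitz functions, an isoperimetric inequality of
power type bounds the variance by a fractional power of the energy $\E_\nu[|\nabla f|^2]$.
Tensorizing this bound shows that the largest variance of a $1$-Lipschitz function of $n$
independent Pareto variables has the same order as the variance of their maximum. The proof of the
fractional inequality combines the co-area formula with six lemmas. These bound the Dini derivatives
of the quantile function, justify integrating them, compare its powers with explicit barriers, and
locate a point that splits its integral in half.

Here we replace that development by two short lemmas. The idea is to give the point $x$ the weight
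\begin{align*}
 W(x)=\nu\bigl(\{y: f(y)\ge f(x)\}\bigr)^{-\frac{1-\alpha}{\alpha}}.
\end{align*}
On the level sets of $f$ above the median, this weight makes the isoperimetric inequality linear, so
the classical proof of Cheeger's inequality applies. Moreover, the tail of $W$ is bounded by a Pareto
tail whatever $f$ and $\nu$ are, so the weight can be removed by one integration.

We now fix notation, following \citet{Feng}. Let $\nu$ be a Borel probability measure on $\R^n$,
with the Euclidean distance. For a Lipschitz function $f$ and a Borel set $A$, put
\begin{align*}
 |\nabla f(x)|=\limsup_{y\to x}\frac{|f(x)-f(y)|}{|x-y|},\qquad
 \nu(A^+)=\liminf_{\epsilon\downarrow0}\frac{\nu(A^\epsilon\setminus A)}{\epsilon},
\end{align*}
where $A^\epsilon=\{x: d(x,A)\le\epsilon\}$. We write $m_\nu(f)$ for the smallest median of $f$.

\begin{definition}
For $0<\alpha\le1$, the $\alpha$-Cheeger constant $\I(\nu,\alpha)$ is the least constant such that
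\begin{align}\label{eq:iso}
 \min\{\nu(A),1-\nu(A)\}\le\I(\nu,\alpha)\,\nu(A^+)^\alpha\qquad\text{for all Borel sets }A.
\end{align}
For $0<\theta\le1$, the $\theta$-Poincar\'e constant $\C_2(\nu,\theta)$ is the least constant such that
\begin{align*}
 \E_\nu[|f-m_\nu(f)|^2]\le\C_2(\nu,\theta)\,\E_\nu[|\nabla f|^2]^\theta
 \qquad\text{for all $1$-Lipschitz }f.
\end{align*}
\end{definition}

Our first theorem contains the central result of \citet[Theorem~1.3]{Feng} as the case $\beta=2$.

\begin{theorem}\label{thm:main}
Let $\frac12<\alpha<1$ and $\I(\nu,\alpha)<\infty$. Let $1\le\beta<\frac{\alpha}{1-\alpha}$ and
$\theta=1-\frac{\beta(1-\alpha)}{\alpha}$. Then every $1$-Lipschitz $f$ satisfies
\begin{align}\label{eq:main}
 \E_\nu[|f-m_\nu(f)|^\beta]\le\frac{2^{1-\theta}\beta^\beta}{\theta}\,
 \I(\nu,\alpha)^{\frac\beta\alpha}\,\E_\nu[|\nabla f|^\beta]^\theta.
\end{align}
In particular, if $\frac23<\alpha<1$, then
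\begin{align}\label{eq:L2}
 \C_2\Bigl(\nu,\frac{3\alpha-2}{\alpha}\Bigr)\le
 \frac{\alpha}{3\alpha-2}\bigl(2\I(\nu,\alpha)\bigr)^{\frac2\alpha}.
\end{align}
\end{theorem}

At $\alpha=1$ the right side of \eqref{eq:L2} is Cheeger's constant $4\I(\nu,1)^2$. For $\alpha<1$ it
is smaller than Feng's constant, once a power of $\I(\nu,\alpha)$ in the latter is corrected; see
Section~\ref{sec:constants}. The case $\beta=1$ is the inequality of \citet[Theorem~1.4]{Feng}.
Since $|\nabla f|^\beta\le|\nabla f|\le1$, we also recover the inequality of
\citet[Theorem~1.2]{Feng}, with a different constant and with the exponent $\alpha\theta$ of
$\E_\nu[|\nabla f|]$ improved to $\theta$.

Next comes the bound for product measures \citep[Theorem~1.5]{Feng}.

\begin{theorem}\label{thm:product}
Let $\mu$ be a probability measure on $\R$ with $\C_2(\mu,\theta)<\infty$ for some $0<\theta<1$.
Then every $1$-Lipschitz $f:\R^n\to\R$ satisfies
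\begin{align}\label{eq:product}
 \Var_{\mu^n}(f)\le\C_2(\mu,\theta)\,n^{1-\theta}\,\E_{\mu^n}[|\nabla f|^2]^\theta.
\end{align}
If $\I(\mu,\alpha)<\infty$ with $\frac23<\alpha<1$, then by \eqref{eq:L2} this applies with
$\theta=\frac{3\alpha-2}{\alpha}$ and gives $\Var_{\mu^n}(f)=O(n^{\frac{2(1-\alpha)}{\alpha}})$.
\end{theorem}

Finally, let $\mu_\lambda$ be the Pareto measure, with density $(\lambda-1)x^{-\lambda}$ on
$[1,\infty)$. We prove \citet[Theorem~1.6]{Feng} with a smaller constant and with a lower bound that
holds for every $n$. This proof uses neither isoperimetry nor the two theorems above.

\begin{theorem}\label{thm:pareto}
For $\lambda>3$, $n\ge1$ and every $1$-Lipschitz $f:\R^n\to\R$,
\begin{align}\label{eq:pareto}
 \Var_{\mu_\lambda^n}(f)\le\frac{4\,n^{\frac2{\lambda-1}}}{(\lambda-1)(\lambda-3)}
 \le4\Var_{\mu_\lambda^n}\Bigl(\max_i x_i\Bigr).
\end{align}
Hence the supremum of $\Var_{\mu_\lambda^n}(f)$ over $1$-Lipschitz $f$ is
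$\Theta(n^{\frac2{\lambda-1}})$.
\end{theorem}

Several ingredients come from earlier work. Taking extrema over small balls and applying Fatou's
lemma is how \citet{BH} prove the co-area inequality. The passage from a weighted Cheeger inequality
to a weighted Poincar\'e inequality appears in \citet{BL} and \citet[Corollary~2.15]{CGGR}.
Weighting by a function of the rank is close in spirit to the symmetrization inequalities of
\citet{MM} and especially of \citet{MO}, who obtain Sobolev--Poincar\'e and Nash inequalities from
convex isoperimetric profiles. Our argument needs no rearranged function.

The weighted inequality used for Theorem~\ref{thm:pareto} is also known. It is the Poincar\'e
inequality for the exponential law after a change of variables; see \citet{Gozlan} and
\citet[Corollary~3.1]{Tanguy}, where the Pareto case is mentioned but not pursued. What we add for the
upper bound is only the step of bounding all the weights by the largest one. Related deviation
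inequalities for independent variables with power tails are due to \citet{Fresen}.

Section~2 contains the two lemmas, and Section~3 deduces Theorem~\ref{thm:main}. Section~4 treats
product measures. Section~5 compares constants and shows that the exponent in \eqref{eq:main} is
optimal. Beyond basic real analysis, the only result we quote is the Efron--Stein inequality.

\section{Technical lemmas}

The first lemma removes a weight with a Pareto tail. It is an instance of the Hardy--Littlewood
rearrangement inequality.

\begin{lemma}\label{lem:tail}
Let $0<\beta<a$ and $N>0$. Let $W\ge0$ and $0\le H\le1$ be random variables with
$\Prob(W>s)\le Ns^{-a}$ for all $s>0$. Then
\begin{align*}
 \E[W^\beta H]\le\frac{a}{a-\beta}\,N^{\frac\beta a}\,\E[H]^{1-\frac\beta a}.
\end{align*}
\end{lemma}

\begin{proof}
We may assume $h=\E[H]>0$. Splitting the second integral below at $s=(N/h)^{\beta/a}$, we get
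\begin{align*}
 \E[W^\beta H]=\int_0^\infty\E[H\ind_{\{W^\beta>s\}}]\,ds
 \le\int_0^\infty\min\{h,Ns^{-\frac a\beta}\}\,ds
 =\frac{a}{a-\beta}\,h\Bigl(\frac Nh\Bigr)^{\frac\beta a}.
\end{align*}
\end{proof}

The second lemma produces the weight. In this section and the next, assume $\frac12<\alpha<1$ and
$\I(\nu,\alpha)<\infty$, and write
\begin{align*}
 a=\frac{\alpha}{1-\alpha}>1,\qquad K=\I(\nu,\alpha)^{\frac1\alpha}.
\end{align*}
Note that $\frac1\alpha=1+\frac1a$.

\begin{lemma}\label{lem:rank}
Let $g\ge0$ be bounded and $1$-Lipschitz, with $\nu(g>0)\le\frac12$. Put
$W(x)=\nu(\{y:g(y)\ge g(x)\})^{-1/a}$. Then $\nu(W>s)\le s^{-a}$ for all $s>0$, and for $\beta\ge1$,
\begin{align*}
 \E_\nu[g^\beta]\le(\beta K)^\beta\,\E_\nu\bigl[W^\beta|\nabla g|^\beta\ind_{\{g>0\}}\bigr].
\end{align*}
\end{lemma}

\begin{proof}
The set $\{W>s\}$ is the union of the nested sets $\{g\ge t\}$ of measure less than $s^{-a}$. This
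gives the tail bound. In particular $W$ is integrable, since $a>1$.

Let $g_\epsilon(x)=\min_{|y-x|\le\epsilon}g(y)$. For $t>0$, the closed set $A=\{g\le t\}$ has measure
at least $\frac12$, and $A^\epsilon\setminus A=\{g_\epsilon\le t<g\}$. So \eqref{eq:iso} gives
\begin{align*}
 \nu(g>t)^{1+\frac1a}\le K\liminf_{\epsilon\downarrow0}\frac1\epsilon\,\nu(g_\epsilon\le t<g).
\end{align*}
At every point where $g>t$ we have $W\ge\nu(g>t)^{-1/a}$. Therefore
\begin{align*}
 \nu(g>t)\le K\liminf_{\epsilon\downarrow0}\frac1\epsilon\,
 \E_\nu\bigl[W\ind_{\{g_\epsilon\le t<g\}}\bigr],
\end{align*}
which is also trivially true if $\nu(g>t)=0$. Multiply by $\beta t^{\beta-1}$ and integrate over
$t>0$. By Fatou's lemma along $\epsilon=1/k$ and Tonelli's theorem,
\begin{align*}
 \E_\nu[g^\beta]\le K\limsup_{\epsilon\downarrow0}
 \E_\nu\Bigl[W\,\frac{g^\beta-g_\epsilon^\beta}{\epsilon}\Bigr]
 \le\beta K\,\E_\nu\bigl[g^{\beta-1}\,W|\nabla g|\ind_{\{g>0\}}\bigr].
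\end{align*}
The last step is the reverse Fatou lemma. Indeed,
$g^\beta-g_\epsilon^\beta\le\beta g^{\beta-1}(g-g_\epsilon)$, the function $g^{\beta-1}W$ is
integrable, and $(g-g_\epsilon)/\epsilon$ lies in $[0,1]$ with upper limit at most
$|\nabla g|\ind_{\{g>0\}}$. H\"older's inequality now finishes the proof, since
$\E_\nu[g^\beta]<\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Subtracting a constant, assume $m_\nu(f)=0$. Let
$D_\pm=\E_\nu[|\nabla f|^\beta\ind_{\{\pm f>0\}}]$, and note that $\theta=1-\frac\beta a$. For $R>0$,
apply Lemma~\ref{lem:rank} to $g=\min\{(\pm f)_+,R\}$, which has $|\nabla g|\le|\nabla f|$. Then apply
Lemma~\ref{lem:tail} with $N=1$ and $H=|\nabla f|^\beta\ind_{\{\pm f>0\}}\le 1$. Letting
$R\to\infty$, we obtain
\begin{align*}
 \E_\nu[(\pm f)_+^\beta]\le\frac{(\beta K)^\beta}{\theta}\,D_\pm^\theta.
\end{align*}
By concavity, $D_+^\theta+D_-^\theta\le2^{1-\theta}\E_\nu[|\nabla f|^\beta]^\theta$, so adding the two
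bounds gives \eqref{eq:main}. For $\beta=2$ we have $\theta=3-\frac2\alpha$, and \eqref{eq:main}
becomes \eqref{eq:L2}.
\end{proof}

\section{Proof of Theorems~\ref{thm:product} and~\ref{thm:pareto}}

Write $\E_i$ and $\Var_i$ for the mean and variance in the $i$th coordinate, the others being fixed.
The Efron--Stein inequality \citep{ES}, in the form of \citet[Theorem~3.1]{BLM}, states that
\begin{align}\label{eq:ES}
 \Var_{\mu^n}(f)\le\sum_{i=1}^n\E_{\mu^n}[\Var_i(f)]\qquad\text{for all }f\in L^2(\mu^n).
\end{align}
In both theorems $\mu$ has a finite second moment, so \eqref{eq:ES} applies to Lipschitz functions.

\subsection{Proof of Theorem~\ref{thm:product}}

\begin{proof}
Suppose first that $f$ is differentiable $\mu^n$-almost everywhere. By Rademacher's theorem this is
automatic when $\mu$ has a density. Then $\sum_i(\partial_if)^2=|\nabla f|^2$ almost everywhere, and
\eqref{eq:ES} and Jensen's inequality give
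\begin{align*}
 \Var_{\mu^n}(f)\le\C_2(\mu,\theta)\sum_{i=1}^n\E_{\mu^n}\bigl[\E_i[(\partial_if)^2]^\theta\bigr]
 \le\C_2(\mu,\theta)\,n\Bigl(\frac1n\E_{\mu^n}[|\nabla f|^2]\Bigr)^\theta.
\end{align*}

If $\mu$ has a singular part, we add a regularization. Put $f_r(x)=\min_{|y-x|\le r}f(y)$ and
\begin{align*}
 F=\frac1\epsilon\int_0^\epsilon f_r\,dr,\qquad G=\frac{f-f_\epsilon}{\epsilon}.
\end{align*}
Then $F$ is $1$-Lipschitz, $|F-f|\le\epsilon$, and $G$ is continuous with values in $[0,1]$. If
$|x-y|=d<\epsilon$, then $f_{r+d}(y)\le f_r(x)$, and so
$F(y)-F(x)\le\frac d\epsilon(f(y)-f_\epsilon(x))$. Hence $|\nabla F|\le G$ wherever $F$ is
differentiable. Let $\rho_\delta$ be a smooth probability density supported in the ball of radius
$\delta$ about the origin. The function $F*\rho_\delta$ is smooth and $1$-Lipschitz, lies within
$\epsilon+\delta$ of $f$, and has gradient bounded by $G*\rho_\delta$. Apply the first case to it, and
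let $\delta\to0$ and then $\epsilon\to0$. Since $\limsup_{\epsilon\downarrow0}G\le|\nabla f|$, the
reverse Fatou lemma yields \eqref{eq:product}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pareto}}

\begin{proof}
Let $a=\lambda-1>2$. Let $X,X_1,\dots,X_n$ be independent with law $\mu_\lambda$, so that
$\Prob(X>x)=x^{-a}$ for $x\ge1$, and put $M=\max_iX_i$. If $h$ is Lipschitz and $h(1)=0$, integration
by parts gives
\begin{align*}
 \E[h(X)^2]=2\int_1^\infty h(x)h'(x)x^{-a}\,dx=\frac2a\,\E[h(X)\,Xh'(X)].
\end{align*}
By Cauchy--Schwarz, $\Var(h(X))\le\E[h(X)^2]\le\frac4{a^2}\E[X^2h'(X)^2]$. The resulting variance
bound is unchanged by adding a constant to $h$, so we may use it in each term of \eqref{eq:ES}. As
$\sum_i(\partial_if)^2\le1$ almost everywhere,
\begin{align*}
 \Var_{\mu_\lambda^n}(f)\le\frac4{a^2}\,\E\Bigl[\sum_{i=1}^nX_i^2(\partial_if)^2\Bigr]
 \le\frac4{a^2}\,\E[M^2]\le\frac{4\,n^{\frac2a}}{a(a-2)}.
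\end{align*}
The last step is Lemma~\ref{lem:tail} with $H=1$ and the union bound $\Prob(M>s)\le ns^{-a}$.

For the second inequality in \eqref{eq:pareto}, note that the variables $X_i^{-a}$ are uniform on
$(0,1)$. The smallest is $M^{-a}$. Let $V$ be the second smallest, with $V=1$ if $n=1$. As usual for
uniform order statistics, $\E[V]=\frac2{n+1}$, and given $V$ the smallest one is uniform on $(0,V)$.
Thus, given $V$, the maximum $M$ has the law of $V^{-1/a}X$. By Jensen's inequality,
\begin{align*}
 \Var(M)\ge\E[\Var(M\mid V)]=\Var(X)\,\E[V^{-\frac2a}]
 \ge\frac{a}{(a-1)^2(a-2)}\Bigl(\frac n2\Bigr)^{\frac2a}\ge\frac{n^{\frac2a}}{a(a-2)},
\end{align*}
where the last step uses $1-\frac1a\le e^{-1/a}\le2^{-1/a}$. Since the maximum is $1$-Lipschitz, the
final assertion follows.
\end{proof}

\section{Consequences and extensions}

Nothing in this section is needed for the proofs above.

\subsection{Comparison of constants}\label{sec:constants}

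Let $\frac23<\alpha<1$, $a=\frac\alpha{1-\alpha}$, $\theta=1-\frac2a$ and $\I=\I(\nu,\alpha)$. The
constant printed in \citet[Theorem~1.3]{Feng} simplifies to
\begin{align}\label{eq:feng}
 2^{3+3\theta}\Bigl(\frac a\theta\Bigr)^{1-\theta}\I^{\frac2\alpha-\frac{2\theta}a},
\end{align}
while ours is $2^{3-\theta}\theta^{-1}\I^{2/\alpha}$. The ratio of the numerical factors is
\begin{align*}
 2^{4\theta}a^{1-\theta}\theta^\theta\ge2e^{-1/e}>1.
\end{align*}
So \eqref{eq:L2} implies the printed bound whenever $\I\le1$.

For large $\I$ the printed power of $\I$ cannot be right. Dilating $\nu$ by a factor $r$ multiplies
$\C_2(\nu,\theta)$ by $r^2$ and $\I$ by $r^\alpha$, so \eqref{eq:feng} grows too slowly as
$r\to\infty$. The cause is a harmless slip in the co-area step of that proof, where $\I^{-1}$ stands
in place of $\I^{-1/\alpha}$. Correcting it turns the power in \eqref{eq:feng} into $\I^{2/\alpha}$,
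and then our constant is smaller for all $\I>0$.

The constant $C(\lambda)$ of \citet[Theorem~1.6]{Feng} is \eqref{eq:feng} with $a=\lambda-1$ and
$\I=a^{-\alpha}<1$. By the comparison above,
\begin{align*}
 C(\lambda)>\frac{2^{3-\theta}}{\theta a^2}>\frac4{a(a-2)},
\end{align*}
so Theorem~\ref{thm:pareto} implies that result with its printed constant.

\subsection{Tightness of Theorem~\ref{thm:main}}

The example that \citet[Section~6.5]{Feng} uses for $\beta=1,2$ works for every $\beta$. Let
$\frac12<\alpha<1$, $a=\frac\alpha{1-\alpha}$ and $\mu=\mu_{a+1}$.

We first check that $\I(\mu,\alpha)<\infty$. Let $A$ be a Borel set with
$q=\min\{\mu(A),1-\mu(A)\}>0$, and let $b>q^{-1/a}$. Both $A$ and its complement have positive measure
in $[1,b]$. If $d(\cdot,A)$ vanishes on $[1,b]$, then $\mu(A^+)=\infty$. Otherwise, for small
$\epsilon$, the set $A^\epsilon\setminus A$ contains a subinterval of $[1,b]$ of length at least
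$\epsilon$, so $\mu(A^+)\ge ab^{-a-1}$. Letting $b\downarrow q^{-1/a}$ gives
$\mu(A^+)\ge aq^{1/\alpha}$, that is, $\I(\mu,\alpha)\le a^{-\alpha}$.

Now let $1\le\beta<a$ and $f(x)=(x-r)_+$ with $r\ge2^{1/a}$. Then $m_\mu(f)=0$, and
\begin{align*}
 \E_\mu[|\nabla f|^\beta]=r^{-a},\qquad
 \E_\mu[f^\beta]=r^{\beta-a}\,\E_\mu[(x-1)^\beta]=\E_\mu[(x-1)^\beta]\,(r^{-a})^{\theta},
\end{align*}
with $\theta=1-\frac\beta a$. Letting $r\to\infty$ shows that \eqref{eq:main} fails for every larger
exponent, whatever the constant.

\end{document}
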